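# The Extended Semidefinite Linear Complementarity Problem: A Sharp Index Condition for Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shibata, Yamashita and Fukushima proved that, under copositivity assumptions, stationary points of certain merit functions solve the extended semidefinite linear complementarity problem (XSDLCP). We study how far copositivity can be relaxed when only local minimizers are required to be solutions. To each multiplier of the constraints we attach an index. If a feasible problem has $d$ independent scalar constraints and no multiplier of index $1,\dots,d-1$, then every local minimizer of one explicit smooth merit function is a solution. We prove a matching lower bound. For every continuously differentiable semialgebraic merit function of the same penalized form with superlinear growth, and every open cone containing a pair of one of these indices, some solvable problem with at most $d$ constraints and with nonzero multipliers in that cone has a strict local minimizer that is not a solution. The squared Fischer-Burmeister function does not attain the bound: it fails with one constraint on $2\times2$ matrices. We also prove an existence theorem for strictly feasible problems under an inertia condition, with a bound on $d$ that is optimal up to a factor of four.

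**Key words.** extended semidefinite linear complementarity problem, merit function, local minimizer, Morse index, lower bound, existence of solutions

## 1. Introduction

Let $\mathcal S^m$ be the space of real symmetric $m\times m$ matrices with the trace inner product, and let $\mathcal K^m$ be its positive semidefinite cone. Put $\mathcal Z:=\mathcal S^m\times\mathcal S^m$ and

$$\Gamma:=\{(x,y)\in\mathcal K^m\times\mathcal K^m \mid \langle x,y\rangle=0\}.$$

The extended semidefinite linear complementarity problem asks for a pair $z=(x,y)$ with

$$[\text{XSDLCP}]\qquad Mx-Ny\in C,\quad (x,y)\in\Gamma .$$

Here $C=\{s\in\mathcal S^n\mid As-b\in\mathcal K^k\}$, and the mappings $M,N:\mathcal S^m\to\mathcal S^n$ and $A:\mathcal S^n\to\mathcal S^k$ are linear. The problem is *feasible* if $Mx-Ny\in C$ for some positive semidefinite $x,y$, and *strictly feasible* if they can be taken positive definite. It was introduced by Shibata, Yamashita and Fukushima [15] as a matrix version of the extended linear complementarity problem of Mangasarian and Pang [11].

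Building on Solodov [16] and Tseng [17], the authors of [15] minimize

$$f(z):=p(z)+\psi(z),\qquad p(z):=\tfrac12\|[b-Bz]_+\|^2,\qquad Bz:=AMx-ANy, \tag{1.1}$$

where $\psi\ge0$ vanishes exactly on $\Gamma$. They take for $\psi$ the squared Fischer-Burmeister function

$$\psi_1(x,y):=\tfrac12\|(x^2+y^2)^{1/2}-x-y\|^2$$

or the implicit Lagrangian $\psi_2$. For a feasible problem, they show that all stationary points of $p+\psi_1$ are solutions if $MN^*$ is copositive on the dual of the recession cone of $C$. For $\psi_2$ they assume strict copositivity.

It is convenient to express such assumptions through

$$\mathcal D:=B^*\mathcal K^k=\{(M^*v,-N^*v)\mid v\in A^*\mathcal K^k\},\qquad d:=\operatorname{rank}B .$$

We call the elements of $\mathcal D$ *multipliers*, and $d$ the *number of constraints*. Copositivity says that $\langle u,w\rangle\le0$ for each multiplier $(u,w)$. Other known conditions include row sufficiency for the vector problem [9] and Cartesian $P$-type properties for square systems [6, 13]. They too are designed to exclude all stationary points other than solutions, and they do not exploit the size of $d$.

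Call a local minimizer of $f$ *false* if it does not solve XSDLCP. We ask which multipliers must be forbidden in order to exclude false local minimizers, when $\psi$ may be chosen freely. The answer depends on $d$. In Section 2 we define an index

$$\iota(u,w)\in\{0,1,\dots,m(m+1)/2\}\cup\{\infty\},$$

and we consider the index condition

$$[\text{IC}]\qquad \text{no multiplier }\ell\text{ satisfies }1\le\iota(\ell)\le d-1 .$$

Under copositivity every nonzero multiplier has index $\infty$, so IC holds. Our main results are as follows.

- There is a function $\psi_3$, independent of the problem data, for which feasibility and IC exclude false local minimizers (Theorem 3.1). For large $m$, this applies with high probability to systems of up to $m^2/30$ Gaussian equations.
- No continuously differentiable semialgebraic $\psi$ with superlinear growth tolerates any open cone of multipliers that IC does not already allow (Theorem 4.1 and Corollary 4.1).
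- The function $\psi_1$ can have a false strict local minimizer when $d=1$, although IC is then vacuous (Theorem 4.2).

Comparing a dimension of the form $r(r+1)/2$ with the number of constraints goes back to Barvinok [2] and Pataki [14]. The closest analogues of our upper and lower bounds are those for the Burer-Monteiro factorization, due to Boumal, Voroninski and Bandeira [4] and to Waldspurger and Waters [18]. The inertia of multipliers also governs systems of quadratic inequalities [1]. To our knowledge, a threshold of this kind has not been obtained for complementarity problems.

Section 2 develops the index and the function $\psi_3$. Section 3 proves the sufficiency of IC and derives existence results. Section 4 contains the lower bounds.

We write $[s]_+$ for the projection of a symmetric matrix $s$ onto the positive semidefinite cone, $|s|$ for $(s^2)^{1/2}$, and $\pi(s)$ for the number of positive eigenvalues of $s$. The norm is the Frobenius norm, and $\bar m:=m(m+1)/2$. A cone is a set invariant under multiplication by positive scalars. Scalar linear inequalities in $z$ are put in the form of XSDLCP by taking $A$ to be the identity and $Mx$, $Ny$, $b$ diagonal. An equation is written as two inequalities, which together contribute at most one to $d$.

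## 2. Basic results

We begin with the index. The normalization it uses resembles the Nesterov-Todd scaling [12], but the matrices here may be indefinite.

**Definition 2.1** *A pair $(u,w)\in\mathcal Z$ is balanced if there is a nonsingular matrix $P$ such that*

$$P^{-1}uP^{-T}=P^TwP=E=\operatorname{diag}(e_1,\dots,e_m). \tag{2.1}$$

*Its index is*

$$\iota(u,w):=\#\{(i,j)\mid i\le j,\ e_i+e_j>0\}.$$

*A pair that is not balanced has index $\infty$. We denote by $\mathcal O_\kappa$ the set of balanced pairs of index $\kappa$ for which $|e_1|,\dots,|e_m|$ are distinct and nonzero.*

**Lemma 2.1**

**(a)** *A balanced pair determines $e_1,\dots,e_m$ up to order. Thus the index is well defined and is invariant under positive scaling.*

**(b)** *If $(u,w)$ is balanced, then $\langle u,w\rangle=\sum_ie_i^2$ and $\pi(u)=\pi(w)$. If this common value is $r$, then $\iota(u,w)\ge r(r+1)/2$.*

**(c)** *For $0\le\kappa\le\bar m$, the set $\mathcal O_\kappa$ is nonempty and open, and its closure contains every pair of index $\kappa$.*

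**Proof.** (a) Since $uw=PE^2P^{-1}$, the numbers $|e_i|$ are determined. For $t>0$, the eigenspace of $uw$ for $t^2$ is spanned by the columns of $P$ with $|e_i|=t$. The inertia of the quadratic form $w$ on this eigenspace determines how many $e_i$ equal $t$ and how many equal $-t$.

(b) This follows from $uw=PE^2P^{-1}$ and Sylvester's law of inertia.

(c) Choose $E$ so that the sums $e_i+e_j$, $i\le j$, are distinct. As $t$ varies, $(E+tI,E+tI)$ takes every index from $0$ to $\bar m$. Given any pair of index $\kappa$, decreasing its $e_i$ by small generic amounts produces a nearby element of $\mathcal O_\kappa$.

For openness, we show that $(P,E)\mapsto(PEP^T,P^{-T}EP^{-1})$ is a submersion when the $|e_i|$ are distinct and nonzero. After a congruence we may take $P=I$. The derivative is

$$(K,\dot E)\mapsto(KE+EK^T+\dot E,\ -K^TE-EK+\dot E).$$

It splits into $2\times2$ blocks. The block acting on $(K_{ij},K_{ji})$ has determinant $\pm(e_i^2-e_j^2)$, and the block acting on $(K_{ii},\dot e_i)$ has determinant $4e_i$. All are nonsingular. □

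The next inequality will be used in the lower bound.

**Lemma 2.2** *Let $E=\operatorname{diag}(e_1,\dots,e_m)$ and $\delta\ge0$. If $s\in\mathcal S^m$ satisfies $s_{ij}=0$ whenever $e_i+e_j<2\delta$, then $\langle E,|s|\rangle\ge\delta\|s\|$.*

**Proof.** Since $\operatorname{tr}|s|\ge\|s\|$, replacing $E$ by $E-\delta I$ reduces the claim to $\delta=0$. For $t>0$, put $s_t:=\exp(tE)\,s\exp(tE)$. The Cauchy distribution $\sigma_t$ of scale $t$ has characteristic function $a\mapsto\exp(-t|a|)$. Comparing entries therefore gives

$$s=\int \exp(\mathrm i\tau E)\,s_t\exp(\mathrm i\tau E)\,d\sigma_t(\tau).$$

The nuclear norm $\|\cdot\|_*$ is unitarily invariant. Using also $s=[s]_+-[-s]_+$, we obtain

$$\operatorname{tr}|s|\le\|s_t\|_*\le\operatorname{tr}\big(\exp(2tE)|s|\big).$$

The two ends agree at $t=0$. Differentiating from the right gives $\langle E,|s|\rangle\ge0$. □

We now specify the functions to which the lower bound applies.

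**Definition 2.2** *A function $\psi:\mathcal Z\to[0,\infty)$ with zero set $\Gamma$ is admissible if*

**(a)** *it is continuously differentiable and semialgebraic, and*

**(b)** *it has superlinear growth, in the sense that $\psi(z)/\|z\|\to\infty$ as $\|z\|\to\infty$ in any closed cone meeting $\Gamma$ only at $0$.*

By compactness, (b) holds whenever $\psi$ is continuous and positively homogeneous of degree two. Hence $\psi_1$ and $\psi_2$ are admissible. So is the function $\psi_1(x,y)+\max\{0,\langle x,y\rangle\}^2$ used in [15, Section 4].

To define $\psi_3$, consider the smoothing function

$$\phi_t(x,y):=x+y-\big((x-y)^2+4t^2I\big)^{1/2},\qquad t\ge0 .$$

Let $\mu(z)$ be the root $t\ge0$ of

$$\|\phi_t(z)\|=3\sqrt m\,t, \tag{2.2}$$

and set $\psi_3:=\mu^2/2$. Evaluating $\psi_3$ requires one spectral decomposition and the solution of one scalar equation. Its sublevel sets are neighborhoods of the kind used in non-interior continuation methods [7]. For $m=1$ it is a multiple of a squared Kanzow-Kleinmichel function [10].

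**Lemma 2.3** *Equation (2.2) has a unique root, and*

$$\sqrt m\,\mu(z)\le\|\phi_0(z)\|\le5\sqrt m\,\mu(z). \tag{2.3}$$

*The function $\mu$ is positively homogeneous of degree one. Outside $\Gamma$ it is real analytic, and $\|\nabla\mu\|$ lies between two positive constants. The function $\psi_3$ is admissible.*

**Proof.** Diagonalizing $x-y$ shows that $\|\phi_t-\phi_{t'}\|\le2\sqrt m\,|t-t'|$. Thus $t\mapsto3\sqrt m\,t-\|\phi_t(z)\|$ has all its slopes in $[\sqrt m,5\sqrt m]$. This gives existence, uniqueness and (2.3). Homogeneity and semialgebraicity follow from (2.2). Since $\phi_0=x+y-|x-y|$ vanishes exactly on $\Gamma$, so does $\mu$.

Outside $\Gamma$, the implicit function theorem shows that $\mu$ is analytic and that $\nabla\mu$ equals $\nabla_z\|\phi_t\|$ divided by a number in $[\sqrt m,5\sqrt m]$.

The map $s\mapsto(s^2+4t^2I)^{1/2}$ is nonexpansive. Indeed, for $t>0$ its derivative, in an eigenbasis of $s$, multiplies each entry by a number of modulus at most one, and the case $t=0$ follows by continuity. Hence $\phi_t$ is $2$-Lipschitz in $z$. Also, $\phi_t(x+h,y+h)=\phi_t(x,y)+2h$. Therefore the norm of $\nabla_z\|\phi_t\|$ lies in $[\sqrt2,2]$, which bounds $\|\nabla\mu\|$ above and below.

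Finally, (2.3) gives $\psi_3(z)=O(\operatorname{dist}(z,\Gamma)^2)$, and $\nabla\psi_3=\mu\nabla\mu$ tends to zero at $\Gamma$. Thus $\psi_3$ is continuously differentiable. It is homogeneous of degree two, so it is admissible. □

The following lemma connects the index with curvature.

**Lemma 2.4** *Let $z\notin\Gamma$ and $\ell:=\nabla\mu(z)$. Then $\ell$ is nonzero and balanced. There is a subspace $\mathcal T\subset\ell^\perp$ of dimension $\iota(\ell)$ on which both $\nabla^2\mu(z)$ and $\nabla^2\psi_3(z)$ are negative definite.*

**Proof.** Write $\ell=(u,w)$, $\mu=\mu(z)$ and $R=\phi_\mu(z)/2$. By Lemma 2.3, $\ell\ne0$. The definition of $\phi_\mu$ shows that $x-R$ and $y-R$ are positive definite with product $\mu^2I$. Hence

$$x=R+\mu P^{-2},\qquad y=R+\mu P^2$$

for some positive definite $P\in\mathcal S^m$.

Conversely, if $X,Y$ are positive definite and $XY=\mu^2I$, then $(X-Y)^2+4\mu^2I=(X+Y)^2$. Thus $\phi_\mu(R+X,R+Y)=2R$, and (2.2) has the same root at this point as at $z$. It follows that the function $\mu(\cdot)$ is constant along each curve

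$$\gamma_h(t):=\big(R+\mu P^{-1}\exp(th)P^{-1},\ R+\mu P\exp(-th)P\big),\qquad h\in\mathcal S^m .$$

Differentiating once at $t=0$ gives $\langle P^{-1}uP^{-1}-PwP,h\rangle=0$ for all $h$. Therefore $P^{-1}uP^{-1}=PwP=:E$. An orthogonal diagonalization of $E$ shows that $\ell$ is balanced.

Differentiating twice, and writing $h$ in an eigenbasis of $E$, gives

$$\nabla^2\mu(z)[\gamma_h'(0),\gamma_h'(0)]=-\langle\ell,\gamma_h''(0)\rangle=-2\mu\langle E,h^2\rangle=-\mu\sum_{i,j}(e_i+e_j)h_{ij}^2 .$$

The map $h\mapsto\gamma_h'(0)$ is linear and injective, with values in $\ell^\perp$. Let $\mathcal T$ be the image of the matrices supported on $\{(i,j)\mid e_i+e_j>0\}$. This proves the assertion for $\mu$. On $\ell^\perp$ we have $\nabla^2\psi_3(z)=\mu\nabla^2\mu(z)$, which proves it for $\psi_3$. □

## 3. Local minimizers and existence results for XSDLCP

We use the facts that $p$ is convex and that $-\nabla p(z)=B^*[b-Bz]_+\in\mathcal D$; see [15, Lemma 2.5]. Note also that $p$ is constant in the directions of $\ker B=\mathcal D^\perp$.

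**Theorem 3.1** *Suppose that XSDLCP is feasible and satisfies IC, and let $f=p+\psi_3$. At each stationary point of $f$ that is not a solution, $f$ has a negative second derivative along some line. In particular, every local minimizer of $f$ solves XSDLCP.*

**Proof.** Let $z$ be stationary and let $\bar z$ be feasible. If $z\in\Gamma$, then $\nabla\psi_3(z)=0$, so $\nabla p(z)=0$. Convexity gives $p(z)\le p(\bar z)=0$, and $z$ is a solution.

Suppose that $z\notin\Gamma$. By Lemma 2.4,

$$\ell:=\nabla\psi_3(z)=-\nabla p(z)$$

is a nonzero balanced multiplier. If $\iota(\ell)=0$, both components of $\ell$ are negative semidefinite, so $\langle\ell,\bar z\rangle\le0$. Convexity and Euler's identity then yield the contradiction

$$0=p(\bar z)\ge p(z)-\langle\ell,\bar z-z\rangle\ge\langle\ell,z\rangle=2\psi_3(z)>0 .$$

By IC, we therefore have $\iota(\ell)\ge d$.

The subspace $\ker B$ has codimension $d-1$ in $\ell^\perp$. It thus contains a nonzero vector $\xi$ of the subspace $\mathcal T$ in Lemma 2.4. Along $z+t\xi$, the function $p$ is constant and $\psi_3$ has a negative second derivative at $t=0$. □

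Under copositivity, Lemma 2.1 (b) shows that no nonzero multiplier is balanced. In that case the proof shows that all stationary points are solutions, so $\psi_3$ retains the guarantee of [15, Theorem 3.2].

**Corollary 3.1** *Suppose that XSDLCP is feasible and satisfies IC, and that $z=0$ is the only point of $\Gamma$ with $Bz\in\mathcal K^k$. Then XSDLCP has a solution.*

**Proof.** Let $\|z_j\|\to\infty$ and $z_j/\|z_j\|\to\hat z$. If $\hat z\notin\Gamma$, then $\psi_3(z_j)\to\infty$ by Definition 2.2 (b). If $\hat z\in\Gamma$, then $B\hat z\notin\mathcal K^k$, so $p(z_j)\to\infty$. Hence $f$ is coercive and has a minimizer, to which Theorem 3.1 applies. □

We give two classes of problems that satisfy IC without being copositive in general.

**Example 3.1** Suppose that $Bz$ depends only on $x-y$ and $\operatorname{tr}(x+y)$. Every multiplier then satisfies $u+w=tI$ for some $t$. If it is balanced, (2.1) gives $u=WwW$ with $W=PP^T$. In an eigenbasis of $W$, with eigenvalues $\omega_i>0$, we get

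$$(1+\omega_i\omega_j)w_{ij}=t\delta_{ij}.$$

Thus $w$ is definite or zero, and the index is $0$ or $\bar m$. Consequently IC holds whenever $d\le\bar m$. This includes the constraint $y=x-\beta\operatorname{tr}(x)I+q$ for every real $\beta$, although the corresponding mapping is monotone only for $\beta\le1/m$.

**Proposition 3.1** *Let $1\le d\le m^2/30$, and let $\ell_1,\dots,\ell_d$ be independent standard Gaussian vectors in $\mathcal Z$. For large $m$, the following holds with probability at least $1-\exp(-cm^2)$, where $c>0$ is an absolute constant. For every $\beta\in\Re^d$, the XSDLCP with constraints $\langle\ell_i,z\rangle=\beta_i$ is feasible and satisfies IC. In contrast, copositivity holds with probability at most $2^{-d}$.*

**Proof.** The set $\mathcal D$ is a uniformly distributed $d$-dimensional subspace. Put

$$T:=\{(u,w)\mid \pi(u),\pi(w)\le0.26\,m\},\qquad \omega:=\mathbb E\max_{z\in T,\,\|z\|=1}\langle g,z\rangle,$$

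where $g$ is standard Gaussian in $\mathcal Z$. Let $a:=(2\bar m-d)/\sqrt{2\bar m-d+1}$. Gordon's theorem [8] states that, if $\omega<a$, then $\mathcal D\cap T\ne\{0\}$ has probability at most $3.5\exp(-(a-\omega)^2/18)$.

Since $T$ is a cone, $\omega^2\le2\bar m-\mathbb E\operatorname{dist}(g,T)^2$. By the Hoffman-Wielandt inequality, each component of $g$ contributes at least $\sum_{i>0.26m}\max\{0,\lambda_i\}^2$ to the squared distance, where $\lambda_1\ge\dots\ge\lambda_m$ are its eigenvalues.

By Wigner's theorem, the empirical law of $\lambda_i/\sqrt{m/2}$ tends to the semicircle law $\sigma$ on $[-2,2]$. For $\tau=2\sin(\pi/8)$ we have

$$\sigma([\tau,2])=\frac38-\frac{\sqrt2}{4\pi}>0.26,\qquad \int_0^\tau t^2\,d\sigma(t)=\frac18-\frac1{4\pi}>0.045 .$$

Hence $\omega^2\le2\bar m-0.045m^2$ for large $m$, whereas $a^2\ge2\bar m-m^2/30-1$. So $a-\omega$ is at least a positive constant times $m$, and $\mathcal D\cap T=\{0\}$ with the stated probability.

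On this event, Lemma 2.1 (b) shows that every nonzero multiplier has index at least $(0.26m)^2/2>d$. Moreover, no nonzero multiplier has two negative semidefinite components. By separation, $z\mapsto(\langle\ell_i,z\rangle)_i$ then maps $\mathcal K^m\times\mathcal K^m$ onto $\Re^d$, which gives feasibility.

Finally, copositivity requires the two components of each $\ell_i$ to have a nonpositive inner product. These are independent events of probability $1/2$. □

The next theorem needs no assumption on the homogeneous problem, and its hypothesis involves only the inertia of the multipliers.

**Theorem 3.2** *Let $r\ge1$ be an integer. Suppose that XSDLCP is strictly feasible and that, for each $(u,w)$ in the closure of $\mathcal D$, the number $\max\{\pi(u),\pi(w)\}$ is either zero or at least $r$. If $d\le r(r+1)/2$, then XSDLCP has a solution.*

**Proof.** Suppose that $\Omega:=\{z\mid Bz-b\in\mathcal K^k\}$ does not meet $\Gamma$. Put $e:=(I,I)$. From $x+y=|x-y|+\phi_0(z)$ and (2.3), we obtain

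$$\langle e,z\rangle\ge\tfrac12\|z\|-c\,\mu(z)$$

for some $c>0$ depending only on $m$. For $0<\varepsilon<1/c$, the function $F_\varepsilon(z):=\mu(z)+\varepsilon\langle e,z\rangle$ is therefore nonnegative and coercive.

Let $z$ minimize $F_\varepsilon$ on $\Omega$, and put $\ell_\varepsilon:=\nabla\mu(z)$. By first-order optimality, $\ell_\varepsilon+\varepsilon e$ is nonnegative on the cone $\{\xi\mid B\xi\in\mathcal K^k\}$, which is dual to $\mathcal D$. Hence $\ell_\varepsilon+\varepsilon e\in\operatorname{cl}\mathcal D$. For a fixed strictly feasible point $\bar z$, optimality and Euler's identity also give

$$\langle\ell_\varepsilon+\varepsilon e,\bar z\rangle\ge\langle\ell_\varepsilon+\varepsilon e,z\rangle=F_\varepsilon(z)\ge0. \tag{3.1}$$

We claim that $\iota(\ell_\varepsilon)<d$. Otherwise, take $\mathcal T$ from Lemma 2.4. Since $\langle\ell_\varepsilon,z\rangle=\mu(z)>0$, the space $\mathcal T+\Re z$ has dimension at least $d+1$. It thus contains a nonzero vector $\xi+\alpha z\in\ker B$ with $\xi\in\mathcal T$. Homogeneity gives $\nabla^2\mu(z)z=0$, so second-order optimality forces $\xi=0$. Then $z\in\ker B$ and $0\in\Omega\cap\Gamma$, a contradiction.

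By Lemma 2.1 (b), each component of $\ell_\varepsilon$ has at most $r-1$ positive eigenvalues. By Lemma 2.3, some sequence of the $\ell_\varepsilon$ with $\varepsilon\to0$ converges to a nonzero $\ell\in\operatorname{cl}\mathcal D$, which has the same property. The hypothesis makes both components of $\ell$ negative semidefinite. Hence $\langle\ell,\bar z\rangle<0$, contrary to the limit of (3.1). □

## 4. Lower bounds for merit functions

We now show that the index is a property of $\Gamma$ and does not depend on our choice of $\psi_3$. The main step is to show that every admissible function realizes it as a Morse index.

We use the following consequence of the Morse inequalities [5, Chapter I, Section 4]. Let $h$ be a $C^1$ function on a Euclidean space that satisfies the Palais-Smale condition. Suppose that $h$ has finitely many critical points, and that near each of them it is $C^2$ with nonsingular Hessian. If $\alpha<\beta$ are regular values and

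$$H_\kappa(\{h\le\beta\},\{h\le\alpha\};\mathbb Q)\ne0,$$

then the Hessian at some critical point has exactly $\kappa$ negative eigenvalues.

**Proposition 4.1** *Let $\psi$ be admissible and let $1\le\kappa\le\bar m$. For almost every $\ell\in\mathcal O_\kappa$, there is a point $z^*$ such that $\nabla\psi(z^*)=\ell$, $\psi$ is $C^2$ near $z^*$, and $\nabla^2\psi(z^*)$ is nonsingular with exactly $\kappa$ negative eigenvalues.*

**Proof.** We first discard a null set of pairs $\ell$, using standard properties of semialgebraic sets [3, Chapter 2]. The function $\psi$ is $C^2$ outside a closed semialgebraic set of dimension less than $2\bar m$. The image of this set under $\nabla\psi$ also has dimension less than $2\bar m$. We discard this image, together with the critical values of $\nabla\psi$ on the complement. The latter form a null set by Sard's theorem.

Next, the semialgebraic set

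$$G:=\{(z/\|z\|^2,\nabla\psi(z))\mid z\ne0\}$$

has dimension $2\bar m$, so $\operatorname{cl}G\setminus G$ has smaller dimension. If $\|z_j\|\to\infty$ and $\nabla\psi(z_j)\to\ell$, then $(0,\ell)\in\operatorname{cl}G\setminus G$. We discard all such $\ell$ as well.

For each remaining $\ell\in\mathcal O_\kappa$, the function

$$h(z):=\psi(z)-\langle\ell,z\rangle$$

satisfies the Palais-Smale condition. Its critical points are nondegenerate and form a compact set, so they are finite in number. It remains to exhibit nonzero relative homology in degree $\kappa$.

Take $P$ and $E$ as in (2.1), and define the linear mapping

$$\Lambda(x,y):=P^TxP-P^{-1}yP^{-T}.$$

The transformation $(x,y)\mapsto(P^TxP,P^{-1}yP^{-T})$ preserves $\Gamma$. Every symmetric matrix is uniquely the difference of the components of a point of $\Gamma$. Hence $\Lambda$ restricts to a homeomorphism from $\Gamma$ onto $\mathcal S^m$, and

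$$\langle\ell,z\rangle=\langle E,|\Lambda z|\rangle\qquad(z\in\Gamma).$$

None of the sums $e_i+e_j$ vanishes. Thus $\mathcal S^m=\mathcal Y_+\oplus\mathcal Y_-$, where $\mathcal Y_\pm$ consists of the matrices supported on $\{(i,j)\mid\pm(e_i+e_j)>0\}$, and $\dim\mathcal Y_+=\kappa$. Put $\delta:=\frac12\min_{i,j}|e_i+e_j|$. Lemma 2.2, applied to $E$ and to $-E$, gives

$$\pm\langle\ell,z\rangle\ge\delta\|\Lambda z\|\qquad\text{if }z\in\Gamma\text{ and }\Lambda z\in\mathcal Y_\pm. \tag{4.1}$$

Let $\mathcal V:=\{z\in\mathcal Z\mid\Lambda z\in\mathcal Y_-\}$. By (4.1), the closed cone $\{z\in\mathcal V\mid\langle\ell,z\rangle\ge0\}$ meets $\Gamma$ only at $0$. Superlinear growth makes $h$ bounded below on this cone. On the rest of $\mathcal V$ we have $h\ge0$. We may therefore choose regular values $\alpha<\inf_{\mathcal V}h\le0$ and $\beta>0$.

Consider the $\kappa$-dimensional disk

$$\Delta:=\{z\in\Gamma\mid\Lambda z\in\mathcal Y_+,\ \|\Lambda z\|\le|\alpha|/\delta\}.$$

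By (4.1), $h\le0$ on $\Delta$ and $h\le\alpha$ on its boundary sphere $\partial\Delta$. Let $\Pi$ be the projection onto $\mathcal Y_+$ along $\mathcal Y_-$. Since $\{h\le\alpha\}$ misses $\mathcal V$, we have maps of pairs

$$(\Delta,\partial\Delta)\hookrightarrow(\{h\le\beta\},\{h\le\alpha\})\xrightarrow{\ \Pi\Lambda\ }(\mathcal Y_+,\mathcal Y_+\setminus\{0\}).$$

The composite maps $\Delta$ homeomorphically onto a ball centered at $0$, so it induces an isomorphism in degree $\kappa$. The middle pair therefore has nonzero homology in that degree, and the Morse inequalities supply $z^*$. □

**Theorem 4.1** *Let $\psi$ be admissible, and let $\mathcal H\subset\mathcal Z$ be an open cone containing a pair of index $\kappa$, where $1\le\kappa\le\bar m$. Then there is a solvable XSDLCP, given by $\kappa+1$ scalar inequalities, such that*

**(a)** *every nonzero multiplier lies in $\mathcal H$ and has index $\kappa$, and*

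**(b)** *$p+\psi$ has a false strict local minimizer.*

**Proof.** By Lemma 2.1 (c), the open cone $\mathcal H\cap\mathcal O_\kappa$ is nonempty. Choose $\ell$ in it and $z^*$ as in Proposition 4.1. By (4.1), there is also a point $z^+\in\Gamma$ with $\langle\ell,z^+\rangle>0$.

Let $\xi_1,\dots,\xi_\kappa$ span the negative eigenspace of $\nabla^2\psi(z^*)$. Put

$$\xi_0:=-\sum_{i=1}^\kappa\xi_i,\qquad \ell_i:=\ell+\varepsilon\xi_i\quad(i=0,\dots,\kappa).$$

Take $\varepsilon>0$ so small that the convex hull of the $\ell_i$ lies in $\mathcal H\cap\mathcal O_\kappa$ and all $\langle\ell_i,z^+\rangle$ are positive. For $\rho>0$, impose the constraints

$$\sqrt\rho\left(\langle\ell_i,z-z^*\rangle-\frac1{\rho(\kappa+1)}\right)\ge0,\qquad i=0,\dots,\kappa .$$

The multipliers are the nonnegative combinations of the $\ell_i$, which proves (a). Large multiples of $z^+$ are solutions.

The point $z^*$ violates every constraint. Thus $p$ is quadratic near $z^*$, with

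$$\nabla p(z^*)=-\frac1{\kappa+1}\sum_i\ell_i=-\ell,\qquad \nabla^2p(z^*)[\xi,\xi]=\rho\sum_i\langle\ell_i,\xi\rangle^2 .$$

Hence $z^*$ is stationary for $p+\psi$. The span of the $\ell_i$ contains $\xi_1,\dots,\xi_\kappa$, so $\nabla^2\psi(z^*)$ is positive definite on its orthogonal complement. For large $\rho$, the Hessian of $p+\psi$ at $z^*$ is therefore positive definite. This proves (b). □

Together with Theorem 3.1, this gives an exact characterization.

**Corollary 4.1** *Let $\mathcal H\subset\mathcal Z$ be an open cone and let $d\ge1$. Consider all feasible XSDLCPs with at most $d$ constraints whose nonzero multipliers lie in $\mathcal H$. The following are equivalent.*

**(a)** *For some admissible $\psi$, none of these problems gives $p+\psi$ a false local minimizer.*

**(b)** *None of these problems gives $p+\psi_3$ a false local minimizer.*

**(c)** *$\mathcal H$ contains no pair $\ell$ with $1\le\iota(\ell)\le d-1$.* □

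**Remark 4.1** The passage from stationary points to local minimizers is essential. With $\ell$ and $z^*$ as in Proposition 4.1, the single inequality $\langle\ell,z-z^*\rangle\ge1$ makes $z^*$ a stationary point of $p+\psi$ that is not a solution.

The next example limits the existence results of Section 3. Since it has no solution, it obstructs every reformulation.

**Proposition 4.2** *The XSDLCP with the constraint*

$$2\sqrt m\,\|x-y\|\le\operatorname{tr}(x+y)-1 \tag{4.2}$$

*is strictly feasible and has no solution. It has $d=\bar m+1$, its homogeneous problem has only the zero solution, and every nonzero multiplier has index $d-1$ or $\infty$. If $m=2r-1$, it satisfies the inertia hypothesis of Theorem 3.2.*

*Consequently, index $d-1$ cannot be allowed in Corollary 3.1, and the bound $r(r+1)/2$ in Theorem 3.2 cannot be raised to $r(2r-1)+1$.*

**Proof.** The second-order cone constraint (4.2) is a linear matrix inequality through the usual arrow matrix. It involves the $\bar m+1$ independent linear forms given by $x-y$ and $\operatorname{tr}(x+y)$, and it is satisfied by $x=y=I$. On $\Gamma$ we have

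$$\operatorname{tr}(x+y)=\operatorname{tr}|x-y|\le\sqrt m\,\|x-y\|.$$

This excludes solutions, as well as nonzero solutions of the homogeneous problem.

By self-duality of the second-order cone,

$$\operatorname{cl}\mathcal D=\{(tI+s,\,tI-s)\mid\|s\|\le2\sqrt m\,t\}.$$

Every nonzero element has $u+w=2tI$ with $t>0$. The calculation in Example 3.1 shows that its index is $\bar m$ or $\infty$. Also $\pi(u)+\pi(w)\ge m$, so $\max\{\pi(u),\pi(w)\}\ge r$ when $m=2r-1$. □

Finally, we show that neither function studied in [15] can replace $\psi_3$ in Theorem 3.1, even for $d=1$. For the implicit Lagrangian with parameter $\alpha>1$ this is elementary. When $m=1$ and $y>\alpha x>0$, it equals $(\alpha^2-1)x^2/(2\alpha)$. The constraint $x\ge1$ therefore produces a half-line of false local minimizers. For $\psi_1$ the example uses the off-diagonal entries.

**Theorem 4.2** *There is a solvable XSDLCP with $m=2$ and a single scalar inequality for which $p+\psi_1$ has a false strict local minimizer.*

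**Proof.** The function $\psi_1$ is analytic wherever $c:=(x^2+y^2)^{1/2}$ is positive definite. Differentiating $c^2=x^2+y^2$ twice shows that its second derivative in the direction $(h,k)$ is

$$\|\dot c-h-k\|^2+2\langle g,h^2+k^2-\dot c^2\rangle,$$

where $c\dot c+\dot cc=xh+hx+yk+ky$ and $cg+gc=c-x-y$.

At $z_s:=(\operatorname{diag}(-1,s),0)$ with $s>0$, we have

$$g=\operatorname{diag}(1,0),\qquad \dot c_{11}=-h_{11},\qquad \dot c_{22}=h_{22},\qquad \dot c_{12}=\frac{s-1}{s+1}h_{12}.$$

The first derivative of $\psi_1$ is $-4h_{11}-2k_{11}$, and the second derivative is

$$(2h_{11}+k_{11})^2+2k_{11}^2+k_{22}^2+\frac{2(2h_{12}+k_{12})^2}{1+s}+\frac{2(1+2s)}{1+s}k_{12}^2. \tag{4.3}$$

This form is positive definite in the five variables other than $h_{22}$.

For small parameters $\beta,\omega,\nu$, define $\ell$ by

$$\langle\ell,z\rangle:=-4x_{11}-2y_{11}-\beta y_{22}+2\omega y_{12}+\nu x_{22}.$$

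Fix $x_{22}=s$ near $1/2$. By (4.3) and the implicit function theorem, $\psi_1-\langle\ell,\cdot\rangle$ has a unique nondegenerate local minimizer near $z_s$ in the other five variables. Its value has the form $V(s,\beta,\omega)-\nu s$ with $V$ analytic.

Conjugation by $\operatorname{diag}(1,-1)$ shows that $V$ is even in $\omega$ and that the minimizer is diagonal when $\omega=0$. In that case the minimization separates, and

$$\tfrac12\big(\sqrt{s^2+a^2}-s-a\big)^2=\frac{a^2}2-\frac{a^3}{2s}+O(a^4)$$

gives $V(s,\beta,0)=-2-\beta^2/2+\beta^3/(2s)+O(\beta^4)$. When $\beta=0$, the term of order $\omega^2$ is the minimum of one half of (4.3) minus $2\omega k_{12}$. Therefore

$$V=-2-\frac{\beta^2}2+\frac{\beta^3}{2s}-\frac{1+s}{1+2s}\,\omega^2+O(\beta^4+|\beta|\omega^2+\omega^4).$$

Set $\beta=t^2$, $\omega=3t^3$ and $\nu=t^6/4$. Then $V-\nu s=-2-t^4/2+t^6\,\Xi(s,t)$, where $\Xi$ is analytic and

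$$\Xi(s,0)=\frac1{2s}-\frac{9(1+s)}{1+2s}-\frac s4 .$$

At $s=1/2$, this function has first derivative $0$ and second derivative $7/2$. For small $t>0$, the function $\Xi(\cdot,t)$ thus has a nondegenerate local minimizer near $1/2$. It follows that $\psi_1-\langle\ell,\cdot\rangle$ has a strict local minimizer $z^*$ in all six variables.

Impose the constraint $\langle\ell,z-z^*\rangle\ge1$. Near $z^*$,

$$p(z)+\psi_1(z)=\psi_1(z)-\langle\ell,z-z^*\rangle+\tfrac12+\tfrac12\langle\ell,z-z^*\rangle^2 .$$

So $z^*$ is a strict local minimizer, and it violates the constraint. Since $\nu>0$, the pair $(\operatorname{diag}(0,a),0)$ is a solution for large $a$. □

## 5. Concluding remark

We have shown that, for local minimizers, the copositivity assumption of [15] can be replaced by the index condition IC. Among hypotheses that confine the nonzero multipliers to an open cone and bound the number of constraints, no admissible merit function does better. The function $\psi_3$ attains this bound, while the squared Fischer-Burmeister function and the implicit Lagrangian do not. We have not determined the exact threshold in Theorem 3.2; the largest valid bound on $d$ lies between $r(r+1)/2$ and $r(2r-1)$.

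## References

[1] A. Agrachev and A. Lerario, "Systems of quadratic inequalities," *Proceedings of the London Mathematical Society* 105: 622-660, 2012.

[2] A.I. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete and Computational Geometry* 13: 189-202, 1995.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] N. Boumal, V. Voroninski and A.S. Bandeira, "Deterministic guarantees for Burer-Monteiro factorizations of smooth semidefinite programs," *Communications on Pure and Applied Mathematics* 73: 581-608, 2020.

[5] K.-C. Chang, *Infinite Dimensional Morse Theory and Multiple Solution Problems*, Birkhäuser, Boston, 1993.

[6] X. Chen and H.D. Qi, "Cartesian P-property and its applications to the semidefinite linear complementarity problem," *Mathematical Programming* 106: 177-201, 2006.

[7] X. Chen and P. Tseng, "Non-interior continuation methods for solving semidefinite complementarity problems," *Mathematical Programming* 95: 431-474, 2003.

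[8] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, Springer, Berlin, 1988, pp. 84-106.

[9] M.S. Gowda, "On the extended linear complementarity problem," *Mathematical Programming* 72: 33-50, 1996.

[10] C. Kanzow and H. Kleinmichel, "A new class of semismooth Newton-type methods for nonlinear complementarity problems," *Computational Optimization and Applications* 11: 227-251, 1998.

[11] O.L. Mangasarian and J.-S. Pang, "The extended linear complementarity problem," *SIAM Journal on Matrix Analysis and Applications* 16: 359-368, 1995.

[12] Yu.E. Nesterov and M.J. Todd, "Self-scaled barriers and interior-point methods for convex programming," *Mathematics of Operations Research* 22: 1-42, 1997.

[13] S. Pan, Y.-L. Chang and J.-S. Chen, "Stationary point conditions for the FB merit function associated with symmetric cones," *Operations Research Letters* 38: 372-377, 2010.

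[14] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Mathematics of Operations Research* 23: 339-358, 1998.

[15] M. Shibata, N. Yamashita and M. Fukushima, "The extended semidefinite linear complementarity problem: A reformulation approach," in *Nonlinear Analysis and Convex Analysis*, W. Takahashi and T. Tanaka, eds., World Scientific, Singapore, 1999.

[16] M.V. Solodov, "Some optimization reformulations of the extended linear complementarity problem," *Computational Optimization and Applications* 13: 187-200, 1999.

[17] P. Tseng, "Merit functions for semi-definite complementarity problems," *Mathematical Programming* 83: 159-185, 1998.

[18] I. Waldspurger and A. Waters, "Rank optimality for the Burer-Monteiro factorization," *SIAM Journal on Optimization* 30: 2577-2602, 2020.
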